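\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\esp}{\mathop{\mathrm{E}{}}\nolimits}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1 \rvert\!\rvert\!\rvert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\prk}{prk}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\title{Singular Values of the Gaussian Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate the distribution of the singular values of a decoupled Gaussian chaos of order $d$ with matrix coefficients. The tensor of coefficients is shown to be a sum of $2^d$ tensors, each having a flattening whose singular values are dominated at every level by those of the chaos, up to constants depending only on $d$. This yields the non-commutative Khintchine inequality for decoupled chaoses of every order in the Schatten classes $S_p$ with $0<p<1$. We also show that a low rank approximation in $L_p(S_p)$ of any matrix polynomial in Gaussian variables can be replaced by one with polynomial factors. The rank and the error increase by factors depending only on $p$ and the degree.
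\end{abstract}

\section{Introduction}

Lata{\l}a's theorem~\cite{latala}, of which Lehec~\cite{lehec} gave a short proof, expresses the moments of the chaos
\[ M=\sum a_{n_1,\dotsc,n_d}\, g_{1,n_1}\dotsb g_{d,n_d} \]
through norms of the array $(a_n)$, one for each way of grouping the indices. There the $g_{j,n}$ are independent standard Gaussian variables and the $a_n$ are numbers. In this paper the $a_n$ are matrices, and we ask what the array says about the singular values of $M$.

When $d=1$ the classical answer is the non-commutative Khintchine inequality. For the Schatten norm of exponent $p\leq 2$ it reads
\[ \esp \Bigl\lVert \sum g_n a_n \Bigr\rVert_p^p \sim
\inf_{a_n=b_n+c_n} \Bigl\{ \tr \Bigl(\sum b_nb_n^*\Bigr)^{p/2} + \tr \Bigl(\sum c_n^*c_n\Bigr)^{p/2} \Bigr\} . \]
It is due to Lust-Piquard~\cite{lp} for $p>1$ and to Lust-Piquard and Pisier~\cite{lpp} for $p=1$. The range $0<p<1$ was settled much later by Pisier and Ricard~\cite{pr}, building on~\cite{pisier09}. Cadilhac~\cite{cadilhac} extended the inequality to the interpolation spaces between $L_p$ and $L_2$, and showed that the usual formulas fail in weak $L_2$.

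For a chaos of order $d$ the row $(b_n)$ and the column $(c_n)$ are replaced by $2^d$ block matrices, called flattenings. When $p\geq1$ the corresponding inequality goes back to Haagerup and Pisier~\cite{hp}; see \cite[Section~9.8]{pisier98} and \cite{blnv}. Its proof is an iteration of the case $d=1$, and it relies on convexity. Indeed the decomposition obtained in one variable depends on the other variables in an uncontrolled way, and some averaging or duality is needed to make it polynomial. Neither is available for $p<1$, and to our knowledge the inequality was not known for $d\geq2$ in this range.

We prove an estimate for the whole distribution of the singular values. Theorem~\ref{main} gives one decomposition of the array which works at all levels simultaneously. We have not found this statement in the literature even for $d=1$. It implies the Khintchine inequality for all $d$ and all $0<p\leq2$, and likewise for the rank and for $\log\det(\id+M^*M)$, with one constant $C_d$. Theorem~\ref{twosided} compares the expected number of singular values above a given level with a deterministic quantity. It provides a single formula for all the $L_p$ and weak $L_p$ quasi-norms, weak $L_2$ included. Theorem~\ref{poly} deals with arbitrary matrix polynomials, neither decoupled nor homogeneous.

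The proof has two parts. First we truncate the singular value decompositions of the flattenings one after the other. With suitable thresholds, each truncation acts on the random matrix almost like an orthogonal projection, and so decreases $\esp\norm{M}_p^p$. This is enough for a fixed $p>0$, but it does not handle a few extremely large singular values. Those are removed by differentiating a Schur complement at a random point. That device comes from the algebraic theory of tensor ranks: see Cohen and Moshkovitz~\cite{cm}, and especially Moshkovitz and Zhu~\cite{mz}, who use it to decompose matrices of multilinear forms of bounded rank. Their result, due to Flanders~\cite{flanders} for $d=1$, corresponds to the level $\lambda=0$ below, without control of the norms. Derivatives at a random point also underlie Kane's structure theorem for scalar Gaussian polynomials~\cite{kane}. We obtain dimension-free bounds on the derivatives of the Schur complement from a matrix form of Nevanlinna's first main theorem.

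Let us state the limits of these results. The three theorems concern Gaussian variables and finite matrices. For random signs we only get the Schatten inequality, with a constant that also depends on $p$. Singular values are counted up to a constant factor, so nothing is said about the smallest one. No attempt is made to optimize the dependence on $d$.

\section{Notations, statement of the results}
\subsection{Flattenings and counting functions}

For a matrix $M$ we write $s_1(M)\geq s_2(M)\geq\dotsb$ for its singular values, $\norm M$ for its operator norm, and
\[ \norm{M}_p^p=\sum_i s_i(M)^p,\qquad \nu(M,\lambda)=\#\{i;\ s_i(M)>\lambda\}. \]
Thus $\nu(M,0)=\rank M$. We use Weyl's inequality in the form
\begin{equation}\label{weyl}
\nu(M+M',\lambda+\lambda')\leq\nu(M,\lambda)+\nu(M',\lambda'),
\end{equation}
and the subadditivity of $\norm{\cdot}_p^p$ for $p\leq1$, see~\cite{mccarthy}. If $Y$ is a random matrix and $p\leq2$, H\"older's inequality gives
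\begin{equation}\label{holder}
\esp\norm Y_p^p\leq(\esp\rank Y)^{1-p/2}\bigl(\esp\norm Y_2^2\bigr)^{p/2}.
\end{equation}

Let $E_j=\C^{k_j}$ for $j\in[d]=\{1,\dotsc,d\}$. For $I\subset[d]$ let $E_I=\bigotimes_{j\in I}E_j$ and $I^c=[d]\setminus I$. A \emph{tensor of order $d$} is an array $A=(a_{n_1,\dotsc,n_d})$ of complex $m\times m'$ matrices. We identify it with the multilinear map
\[ A(x)=\sum a_{n_1,\dotsc,n_d}\,x_{1,n_1}\dotsb x_{d,n_d},\qquad x\in E_1\times\dotsb\times E_d, \]
and we write $x_I=(x_j)_{j\in I}$. The \emph{flattening}
\[ A_I\colon \C^{m'}\otimes E_{I^c}\to\C^m\otimes E_I \]
is the block matrix whose block in position $(n_I,n_{I^c})$ is $a_n$. The same notation applies to tensors in a subset of the variables. All flattenings have the same Hilbert--Schmidt norm, denoted by $\norm A_2$. We set
\[ \tn A=\max_{I\subset[d]}\norm{A_I}. \]
The numbers $\norm{A_I}$ are those of Lata{\l}a's norms for which the partition has two blocks and separates the row index from the column index.

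To factor $A_I$ through $\C^s$ is the same as to write $A(x)=P(x_I)R(x_{I^c})$, where $P$ and $R$ are tensors with $s$ columns and $s$ rows, respectively. In that case, up to the order of the tensor factors,
\begin{equation}\label{product}
A_K=(P_{K\cap I}\otimes\id)(\id\otimes R_{K\setminus I})\qquad\text{for all }K\subset[d].
\end{equation}
The \emph{partition rank} $\prk A$ is the minimum of $\sum_I\rank B^I_I$ over all decompositions $A=\sum_{I\subset[d]}B^I$. Here $B^I_I$ is the flattening of index $I$ of the tensor $B^I$. It is subadditive, and $\rank A(x)\leq\prk A$ for every $x$.

Let $X=(X_1,\dotsc,X_d)$ consist of independent standard Gaussian vectors. Our object of study is
\[ N_A(\lambda)=\esp\nu(A(X),\lambda). \]
The vectors may be real, or complex with $\esp\abs{X_{j,n}}^2=1$. Indeed, a standard vector of either kind is $2^{-1/2}$ times a sum of two standard vectors of the other kind, multiplied by scalars of modulus one. By multilinearity and \eqref{weyl}, the two versions $N,N'$ of $N_A$ satisfy
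\begin{equation}\label{realcomplex}
N(2^{d/2}\lambda)\leq2^dN'(\lambda),
\end{equation}
and symmetrically. So the choice only affects the constants. If the coefficients are real, real decompositions are obtained by taking real parts.

The letters $c,C$ denote positive constants depending only on $d$, which may change from line to line. Any other dependence is indicated. We recall the iterated Khintchine inequality for even exponents \cite[Section~9.8]{pisier98}, \cite[Theorem~2.4]{blnv}: for every integer $k\geq1$,
\begin{equation}\label{nck}
\esp\norm{A(X)}_{2k}^{2k}\leq C_{k}\max_I\norm{A_I}_{2k}^{2k}\leq C_{k}\tn A^{2k-2}\norm A_2^2 .
\end{equation}

\begin{lemma}\label{atom}
If $\rank A(x)\leq t$ for all $x$, then $\esp\norm{A(X)}_q^q\leq C_q\,t\,\tn A^q$ for all $q>0$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and \eqref{nck},
\[ \norm A_2^2=\esp\norm{A(X)}_2^2\leq\bigl(t\esp\norm{A(X)}_4^4\bigr)^{1/2}\leq C\sqrt t\,\tn A\,\norm A_2 . \]
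This is the case $q=2$. Even exponents follow from \eqref{nck}, and the others from H\"older's inequality.
\end{proof}

\subsection{Singular values of the Gaussian chaos}

Here is our main result.

\begin{theorem}\label{main}
There is a constant $\alpha_d$ such that every tensor $A$ of order $d$ has a decomposition $A=\sum_{I\subset[d]}B^I$ satisfying
\[ \nu(B^I_I,\alpha_d\lambda)\leq\alpha_d\,N_A(\lambda)\qquad\text{for all }I\subset[d]\text{ and all }\lambda\geq0. \]
\end{theorem}

\begin{corollary}\label{khintchine}
Let $\varphi$ be concave and non-decreasing on $[0,\infty)$ with $\varphi(0)=0$, and let $\Phi(M)=\sum_i\varphi(s_i(M)^2)$. Then
\[ C^{-1}\esp\Phi(A(X))\leq\inf_{A=\sum B^I}\ \sum_{I\subset[d]}\Phi(B^I_I)\leq C\esp\Phi(A(X)), \]
where $C$ depends only on $d$. In particular, for all $0<p\leq2$,
\[ \esp\norm{A(X)}_p^p\sim\inf_{A=\sum B^I}\ \sum_{I\subset[d]}\norm{B^I_I}_p^p . \]
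The last equivalence also holds for independent random signs, with constants depending on $d$ and $p$.
\end{corollary}
\begin{proof}
We have $\Phi(M)=\int\nu(M,\sqrt u)\,\D\varphi(u)$, and $\Phi(aM)\leq a^2\Phi(M)$ for $a\geq1$. So the right-hand inequality follows from Theorem~\ref{main}.

For the other one, \eqref{weyl} gives $\Phi(A(X))\leq4^d\sum_I\Phi(B^I(X))$, and it is enough to show that $\esp\Phi(B(X))\leq\Phi(B_I)$ for any $B$ and $I$. Keeping $k$ terms of the singular value decomposition of $B_I$ yields an approximation of $B(X)$ of rank at most $k$. Hence
\[ \esp\sum_{i>k}s_i(B(X))^2\leq\sum_{i>k}s_i(B_I)^2 . \]
Since $\sum_i\min(s_i^2,v)=\min_k(kv+\sum_{i>k}s_i^2)$, the claim holds for $\varphi(u)=\min(u,v)$. Every admissible $\varphi$ is a pointwise limit of positive combinations of these functions, which may be taken below $\varphi$, so the claim follows.

Lastly, by \cite{lp,lpp,pr} the equivalence holds for signs when $d=1$. Therefore $\esp\norm{\sum\varepsilon_na_n}_p^p$ and $\esp\norm{\sum g_na_n}_p^p$ are comparable, with constants depending only on $p$. Apply this to each of the $d$ sequences in turn, conditionally on the others.
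\end{proof}

To estimate $N_A$ from both sides we introduce the deterministic function
\[ r_A(\lambda)=\min\{\prk B;\ \tn{A-B}\leq\lambda\}. \]
For $d=0$, that is for a single matrix, the Eckart--Young theorem says that $r_A=N_A$.

\begin{theorem}\label{twosided}
For every tensor $A$ of order $d$, all $\lambda\geq0$ and all $q\geq1$,
\[ \beta_d^{-1}\,r_A(\beta_d\lambda)\leq N_A(\lambda)\leq\beta_{d,q}\int_0^1r_A(u\lambda)\,u^{q-1}\,\D u , \]
where the constants depend only on their subscripts. Consequently, for $0<p<\infty$ and with constants depending on $d$ and $p$,
\begin{equation}\label{formula}
\esp\norm{A(X)}_p^p\sim\int_0^\infty r_A(\lambda)\lambda^{p-1}\,\D\lambda,\qquad
\sup_{\lambda>0}\lambda^pN_A(\lambda)\sim\sup_{\lambda>0}\lambda^pr_A(\lambda).
\end{equation}
\end{theorem}

Some averaging is necessary in the upper bound, because $r_A$ vanishes beyond $\tn A$ whereas Gaussian variables are unbounded. Formula \eqref{formula} follows from the two bounds by choosing $q>p$. Only the lower bound is difficult, and we prove the upper bound at once.

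The case $\lambda=0$ is clear. For $\lambda>0$ let $S=\sup_{0<u\leq1}u^qr_A(u\lambda)$. Since $r_A$ is non-increasing, $S\leq q\int_0^1r_A(u\lambda)u^{q-1}\,\D u$. For $j\geq0$ choose $A^j$ with $\prk A^j\leq2^{jq}S$ and $\tn{A-A^j}\leq2^{-j}\lambda$. By Lemma~\ref{atom},
\[ \bigl(\esp\norm{(A^{j+1}-A^j)(X)}_{2q}^{2q}\bigr)^{1/2q}\leq C_q\,2^{-j/2}S^{1/2q}\lambda . \]
Summing over $j$ and using Markov's inequality, we get $N_{A-A^0}(\lambda)\leq C_qS$. It remains to note that $N_A(\lambda)\leq\prk A^0+N_{A-A^0}(\lambda)$.

\subsection{Arbitrary polynomials}

When $p<1$ one cannot treat a general polynomial through its Wiener chaos expansion. For instance, if $G$ is a standard Gaussian vector of $\mathbb R^m$, then $\esp\norm{GG^T}_p^p\leq m^p$, while the mean of $GG^T$ satisfies $\norm{\id}_p^p=m$. The following statement avoids this expansion.

\begin{theorem}\label{poly}
Let $0<q<\infty$, let $G$ be a real standard Gaussian vector and let $P$ be a matrix-valued polynomial of degree at most $d$. Let $Z$ be any random matrix on the same probability space with $\esp\rank Z\leq t$. Then there are vector-valued polynomials $u_1,v_1,\dotsc,u_k,v_k$, with $k\leq C_qt$ and $\deg u_l+\deg v_l\leq d$, such that
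\[ \esp\Bigl\lVert P(G)-\sum_{l=1}^ku_l(G)v_l(G)^T\Bigr\rVert_q^q\leq C_q\esp\norm{P(G)-Z}_q^q . \]
The constant $C_q$ depends only on $d$ and $q$.
\end{theorem}
\begin{proof}
In this proof constants may depend on $q$. Let $\delta^q=\esp\norm{P(G)-Z}_q^q$. We may assume that $t>0$ and $\delta<\infty$. Set
\[ g(\lambda)=\esp\nu(P(G)-Z,\lambda),\qquad\lambda_0=\delta t^{-1/q}. \]
Then $q\int_0^\infty g(\lambda)\lambda^{q-1}\,\D\lambda=\delta^q$ and $g(\lambda_0)\leq t$.

Suppose first that $q\geq1$. We argue by induction on $d$. Let $A$ be the symmetric tensor such that $A(x,\dotsc,x)$ is the part of degree $d$ of $P$. By polarization, $A(X)$ is a constant multiple of
\[ \sum_{\varepsilon\in\{\pm1\}^d}\varepsilon_1\dotsb\varepsilon_d\,P\Bigl(d^{-1/2}\sum_j\varepsilon_jX_j\Bigr). \]
So \eqref{weyl} and Theorem~\ref{twosided} give $r_A(C\lambda)\leq C(t+g(\lambda))$. Choose $B$ with $\prk B\leq2Ct$ and $\tn{A-B}\leq C\lambda_0$. The function $r_{A-B}$ vanishes beyond $C\lambda_0$ and is at most $\prk B+r_A$ everywhere. By \eqref{formula},
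\[ \esp\norm{(A-B)(X)}_q^q\leq C(t\lambda_0^q+\delta^q)\leq C\delta^q . \]
For $d=0$ the same argument applies with $A=P$, and finishes the proof. For $d\geq1$ define
\[ W(x)=d^{d/2}\esp\Bigl((A-B)(X)\Bigm\vert d^{-1/2}\sum_jX_j=x\Bigr). \]
This is a polynomial of degree at most $d$, whose part of degree $d$ is $(A-B)(x,\dotsc,x)$. Jensen's inequality gives $\esp\norm{W(G)}_q^q\leq C\delta^q$. Moreover $B(x,\dotsc,x)$ is a sum of $\prk B$ products of the required form. We conclude by applying the induction assumption to $P(x)-B(x,\dotsc,x)-W(x)$ and to the random matrix $Z-B(G,\dotsc,G)$.

Now let $q<1$. If $\delta=0$ the case $q=1$ applies. Otherwise let $\lambda_j=2^{-j}\lambda_0$, and add to $Z$ the part of $P(G)-Z$ corresponding to the singular values above $\lambda_j$. The case $q=1$ then provides a sum $Q_j$ of at most $C(t+g(\lambda_j))$ products such that
\[ \esp\norm{(P-Q_j)(G)}_1\leq C\int_0^{\lambda_j}g . \]
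Since $s^q\leq\lambda_j^q+\lambda_j^{q-1}s$ for all $s\geq0$,
\[ \esp\norm{(Q_{j+1}-Q_j)(G)}_q^q\leq C\lambda_j^q\bigl(t+g(\lambda_{j+1})\bigr)+C\lambda_j^{q-1}\int_0^{\lambda_j}g . \]
The sum over $j\geq0$ of the right-hand side is at most $Ct\lambda_0^q+C\int_0^\infty g(\lambda)\lambda^{q-1}\,\D\lambda\leq C\delta^q$. Hence $Q_0$ has the required properties.
\end{proof}

We are left with Theorem~\ref{main} and the lower bound of Theorem~\ref{twosided}. From now on all Gaussian vectors are \emph{complex}, which is permitted by \eqref{realcomplex}.

\section{Truncation of the flattenings}

For $0<p\leq1$ and $\lambda>0$ let
\[ \Psi_{p,\lambda}(A)=\esp\sum_i\Bigl(\frac{s_i(A(X))^p}{\lambda^p}-1\Bigr)_+=\int_1^\infty N_A(\lambda u)\,pu^{p-1}\,\D u . \]
Observe that $\Psi_{p,H\lambda}\leq H^{-p}\Psi_{p,\lambda}$ for $H\geq1$. The aim of this section is the following result.

\begin{proposition}\label{truncation}
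For $0<p\leq1$ there is a constant $\gamma$, depending only on $d$ and $p$, with the following property. For every tensor $A$ of order at most $d$ and every $\lambda>0$, there are tensors $B^I$ such that
\[ \tn{A-\textstyle\sum_IB^I}\leq\gamma\lambda,\qquad\sum_I\rank B^I_I\leq\Psi_{p,\lambda}(A),\qquad\max_I\norm{B^I_I}\leq\gamma\tn A . \]
\end{proposition}

We start with a computation of fourth moments.

\begin{lemma}\label{wick}
Let $P$ be a tensor in the variables $x_I$ having as many rows as $A$. Then $P(X_I)^*A(X)$ is a sum of terms indexed by $K\subset I$, orthogonal in $L_2$, and the term of index $K$ has squared norm $\norm{P_K^*A_K}_2^2$. The term of index $I$ is the conditional expectation given $X_{I^c}$.
\end{lemma}
\begin{proof}
For $j\in I$ write $\overline{X_{j,a}}X_{j,b}=\delta_{ab}+\xi_{j,a,b}$. The variables $(\xi_{j,a,b})_{a,b}$ are centered and orthonormal. Expand the product, and let $K$ be the set of those $j$ for which $\delta_{ab}$ is chosen. The resulting term is a combination of orthonormal variables whose coefficients are the entries of $P_K^*A_K$. Terms with different $K$ are orthogonal by independence.
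\end{proof}

Let $\eta\in(0,1)$ be small, depending on $d$ and $p$. Define $\omega_0<\dotsb<\omega_d$ by
\[ \omega_d=1,\qquad\omega_{k-1}=\eta\,\omega_k^{1+2/p}. \]
Given $\sigma>0$, set $w_K=\sigma\omega_{\abs K}$. The next lemma describes one step of the procedure.

\begin{lemma}\label{step}
Assume that $\norm{A_K}\leq2w_K$ for all $K$. Fix $I$ and write $A=A'+B$, where $B_I$ is the part of the singular value decomposition of $A_I$ corresponding to the singular values above $w_I/4$. Let $s=\rank B_I$. If $\eta$ is small enough, then
\begin{itemize}
\item[(i)] $\norm{A'_I}\leq w_I/4$, and $\norm{A'_K}\leq\norm{A_K}+16\eta w_K$ for all $K$;
\item[(ii)] $\esp\norm{A'(X)}_p^p\leq\esp\norm{A(X)}_p^p-\kappa\sigma^ps$, where $\kappa>0$ depends only on $d$ and $p$.
\end{itemize}
\end{lemma}
\begin{proof}
By homogeneity we assume that $w_I=1$, and clearly we may assume that $s\geq1$. Write $B(x)=P(x_I)R(x_{I^c})$, where the $s$ columns of $P_I$ are the left singular vectors of $B_I$. Then
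\[ P_I^*P_I=\id,\qquad R_\emptyset=P_I^*A_I,\qquad P_I^*A_I'=0,\qquad R_\emptyset R_\emptyset^*=\Sigma^2, \]
where $\Sigma$ is diagonal with entries in $[1/4,2]$. Also $P_I=A_IJ$ with $J=R_\emptyset^*\Sigma^{-2}$, and $\norm J\leq4$. For $K\subset I$ and $L\subset I^c$ we have $P_K=A_K(\id\otimes J)$ and $R_L=(P_I^*\otimes\id)A_{I\cup L}$. Therefore
\begin{equation}\label{factors}
\norm{P_K}\leq8w_K,\qquad\norm{R_L}\leq2w_{I\cup L}.
\end{equation}

The matrix $A_I'$ is obtained from $A_I$ by multiplying by an orthogonal projection, and this can be done either on the left or on the right. So $A'_K$ is obtained from $A_K$ by a projection on the left if $K\supset I$, and on the right if $K\subset I$. In both cases $\norm{A'_K}\leq\norm{A_K}$. In the remaining case $\abs{K\cap I}<l:=\min(\abs K,\abs I)$, and so
\[ \omega_{\abs{K\cap I}}\,\omega_{\abs{K\cup I}}\leq\omega_{l-1}\leq\eta\,\omega_l^2\leq\eta\,\omega_{\abs K}\omega_{\abs I}. \]
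By \eqref{product} and \eqref{factors}, $\norm{B_K}\leq16w_{K\cap I}w_{K\cup I}\leq16\eta w_K$. This proves (i).

Let $\omega=\omega_{\abs I}$ and $\epsilon=\eta\omega^{2/p}$. Then $w_K\leq1/\omega$ for all $K$, and $w_K\leq\epsilon$ for $K\subsetneq I$. Write $M,M',P,R$ for the random matrices $A(X),A'(X),P(X_I),R(X_{I^c})$, so that $M=M'+PR$. Recall that $\norm{P_K}_2^2=s$ and $\norm{R_L}_2^2\leq4s$. Lemma~\ref{wick} gives
\begin{equation}\label{moments}
\esp\norm{P^*P-\id}_2^2\leq C\epsilon^2s,\qquad
\esp\norm{P^*M'}_2^2\leq C\epsilon^2s,\qquad
\esp\norm{MR^*}_2^2\leq C\omega^{-2}s .
\end{equation}
Indeed, in the first two expressions only the sets $K\subsetneq I$ contribute, and for those $\norm{P_K}\leq8\epsilon$ and $\norm{A'_K}\leq2\epsilon$. The third one equals $\sum_{L\subset I^c}\norm{A_{I\cup L}R_L^*}_2^2$, by the same lemma applied to the transposed matrices.

Let $\Pi$ and $\Pi'$ be the spectral projections of $PP^*$ and $P^*P$ corresponding to the interval $[1/2,2]$. Then $\Pi P=P\Pi'$ and $\Pi\leq2PP^*$, and by \eqref{moments}
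\begin{equation}\label{bad}
\esp(s-\rank\Pi')\leq4\esp\norm{P^*P-\id}_2^2\leq C\epsilon^2s .
\end{equation}
We compare $M'$ with $(\id-\Pi)M$ by means of the identity
\[ M'=(\id-\Pi)M-(\id-\Pi)PR+\Pi M' . \]
The second term has rank at most $s-\rank\Pi'$, and the mean of its squared Hilbert--Schmidt norm is at most $\norm B_2^2\leq4s$. The third term has rank at most $s$, and $\norm{\Pi M'}_2^2\leq2\norm{P^*M'}_2^2$. Using \eqref{holder}, \eqref{moments} and \eqref{bad}, we get
\begin{equation}\label{loss}
\esp\norm{M'}_p^p\leq\esp\norm{(\id-\Pi)M}_p^p+C\epsilon^ps .
\end{equation}

It remains to see that the projection causes a definite decrease. The map $H\mapsto\tr H^{p/2}$ is concave on positive matrices. Bound its value at $H-M^*\Pi M$ by the tangent at $H=M^*M+\delta\,\id$, and let $\delta$ tend to $0$. This gives
\begin{equation}\label{gain}
\norm{(\id-\Pi)M}_p^p\leq\norm M_p^p-\tfrac p2\tr\bigl(\Pi\abs{M^*}^p\bigr),
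\end{equation}
where $\abs{M^*}=(MM^*)^{1/2}$. Let $g=\esp\tr(\Pi\abs{M^*}^p)$ and $Y=\Pi P$. We estimate $\esp\tr(Y^*MR^*)$ in two ways.

First, $Y^*M=\Pi'P^*PR+\Pi'P^*M'$. We have $\Pi'P^*P\geq\Pi'/2$, and $R$ is independent of $P$, with $\esp RR^*=\Sigma^2\geq\id/16$. So for small $\eta$, by \eqref{moments} and \eqref{bad},
\[ \abs{\esp\tr(Y^*MR^*)}\geq\tfrac1{32}\esp\rank\Pi'-C\epsilon s\geq s/64 . \]
Secondly, the polar decomposition gives $M=\abs{M^*}^{p/2}U\abs M^{1-p/2}$ with $\norm U\leq1$. Since $YY^*\leq2\Pi$ and $u^{2-p}\leq1+u^2$, the Cauchy--Schwarz inequality yields
\[ \abs{\esp\tr(Y^*MR^*)}^2\leq2g\,\esp\bigl(\norm R_2^2+\norm{MR^*}_2^2\bigr)\leq Cg\,\omega^{-2}s . \]
Hence $g\geq c\,\omega^2s$. As $\epsilon^p=\eta^p\omega^2$, inequalities \eqref{loss} and \eqref{gain} give
\[ \esp\norm M_p^p-\esp\norm{M'}_p^p\geq(cp-C\eta^p)\,\omega^2s\geq\tfrac12cp\,\omega^2s \]
for small $\eta$. Our normalization was $\sigma=1/\omega$, so (ii) holds with $\kappa=cp\,\omega_0^{2+p}/2$.
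\end{proof}

\begin{proof}[Proof of Proposition~\ref{truncation}]
We may assume that the order is $d$ and that $\lambda=1$. We also require that $\eta\leq2^{-d-6}$.

Suppose that $\norm{A_K}\leq w_K$ for all $K$, and apply Lemma~\ref{step} successively to each of the $2^d$ sets $I$, in any order. By (i), the ratio $\norm{A_K}/w_K$ increases by at most $2^d\cdot16\eta\leq1/4$ in total, and it is at most $1/4$ just after the step $I=K$. So the hypothesis of the lemma holds throughout, and at the end $\norm{A_K}\leq w_K/2$ for all $K$. We can therefore start again with $\sigma/2$ in place of $\sigma$.

Begin with $\sigma=\tn A/\omega_0$, and continue as long as $\kappa\sigma^p\geq2$. The final tensor has norm $\tn\cdot$ at most $(2/\kappa)^{1/p}$. Let $B^I$ be the sum of the tensors removed at the steps of index $I$. Then $\norm{B_I^I}\leq\sum2\sigma\leq4\tn A/\omega_0$.

Finally, note that
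\[ \Psi_{p,1}(A)=\esp\norm{A(X)}_p^p-\int_0^1N_A(u)\,pu^{p-1}\,\D u . \]
A step of rank $s$ changes $N_A(u)$ by at most $s$, for every $u$. By (ii) it decreases $\Psi_{p,1}$ by at least $(\kappa\sigma^p-1)s\geq s$. Since $\Psi_{p,1}\geq0$, the sum of the ranks is at most $\Psi_{p,1}(A)$.
\end{proof}

\section{Proof of Theorems~\ref{main} and~\ref{twosided}}

Proposition~\ref{truncation} involves the size of the singular values above $\lambda$, whereas we only know their number. We now reduce the problem to tensors whose large singular values have a polynomial tail. Throughout, $d\geq1$ and
\[ p=1/d,\qquad\lambda_0=2^d\E,\qquad\Psi=\Psi_{p,\lambda_0}. \]

Fix a point $x$ and let $s(x)=\nu(A(x),1)$. Use the singular vectors of $A(x)$ as bases of $\C^m$ and $\C^{m'}$, and write
\[ A(y)=\begin{pmatrix}M_{11}(y)&M_{12}(y)\\M_{21}(y)&M_{22}(y)\end{pmatrix}, \]
where $M_{11}$ is the square block corresponding to the $s(x)$ singular values above $1$. It is invertible near $x$, and there
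\begin{equation}\label{schur}
A=LV+T,\qquad L=\begin{pmatrix}M_{11}\\M_{21}\end{pmatrix},\quad V=\begin{pmatrix}\id&M_{11}^{-1}M_{12}\end{pmatrix},\quad T=\begin{pmatrix}0&0\\0&M_{22}-M_{21}M_{11}^{-1}M_{12}\end{pmatrix}.
\end{equation}
If $s(x)=0$ we simply have $T=A$. For a matrix function $f$ holomorphic near $x$ and $S\subset[d]$, let $\partial_Sf$ be the tensor
\[ \partial_Sf(h_S)=\Bigl(\prod_{j\in S}\frac\partial{\partial z_j}\Bigr)f(x_1+z_1h_1,\dotsc,x_d+z_dh_d)\Big\vert_{z=0}. \]
Since $\partial_{[d]}A=A$, the Leibniz rule gives
\begin{equation}\label{leibniz}
A(h)=\sum_{I\subset[d]}\partial_IL(h_I)\,\partial_{I^c}V(h_{I^c})+\partial_{[d]}T(h).
\end{equation}
In the sum, the term of index $I$ has a flattening of index $I$ of rank at most $s(x)$. The numbers $\Psi(\partial_SV)$ and $\Psi(\partial_ST)$ do not depend on the choice of singular vectors, and they are Borel functions of $x$. The following estimate is the key to the reduction; it is proved in the last section.

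\begin{lemma}\label{key}
If the point $x$ is standard Gaussian, then for all $S\subset[d]$
\[ \esp\Psi(\partial_SV)+\esp\Psi(\partial_ST)\leq C\,N_A(2^{-d/2}). \]
\end{lemma}

Let $t=N_A(2^{-d/2})$. Since $\esp s(x)\leq t$, there is a point $x$ at which $s(x)+\Psi(\partial_{[d]}T)\leq Ct$. At this point the sum in \eqref{leibniz} has partition rank at most $Ct$. By Proposition~\ref{truncation}, the tensor $\partial_{[d]}T$ is within distance $\gamma\lambda_0$, for the norm $\tn\cdot$, of a tensor of partition rank at most $Ct$. So $r_A(\gamma\lambda_0)\leq CN_A(2^{-d/2})$. By homogeneity, this is the lower bound of Theorem~\ref{twosided} for all $\lambda>0$.

The case $\lambda=0$ follows from the next lemma, because $N_A(0)$ is the maximal rank of $A(y)$. The control of the norms is what we need for Theorem~\ref{main}.

\begin{lemma}\label{exact}
Let $D$ be a tensor such that $\rank D(y)\leq t$ for all $y$. Then $D=\sum_IB^I$, with $\rank B^I_I\leq3t$ and $\norm{B^I_I}\leq C\tn D$ for all $I$.
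\end{lemma}
\begin{proof}
We may assume that $\tn D=1$ and that $t$ is the maximal rank. It is enough to find a decomposition $D=\sum_IB^I+D'$ such that
\begin{equation}\label{halve}
\rank B^I_I\leq3t/2,\qquad\norm{B^I_I}\leq C,\qquad\tn{D'}\leq1/2,\qquad\max_y\rank D'(y)\leq t/2 .
\end{equation}
Indeed we can then repeat the operation with $D'$, and after finitely many steps the remainder is zero.

Apply the construction above to $A=\tau D$. Take $\tau$ so large that $s(x)=t$ with probability at least $1/2$. On this event $T$ vanishes identically, since the rank of $A(y)$ never exceeds the size of $M_{11}$. So \eqref{leibniz} reads
\[ D=\sum_IL^IV^I,\qquad L^I=\tau^{-1}\partial_IL,\quad V^I=\partial_{I^c}V . \]
The matrix $L^I(h_I)$ consists of $s(x)$ columns of $D(h_I,x_{I^c})$ in an orthonormal basis. By Lemma~\ref{atom},
\[ \esp\Psi(L^I)\leq\esp\norm{L^I}_2^2\leq\norm D_2^2\leq Ct , \]
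and $\esp\Psi(V^I)\leq Ct$ by Lemma~\ref{key}. We can thus fix a point $x$ with $s(x)=t$ at which $\Psi(L^I)+\Psi(V^I)\leq Ct$ for all $I$.

Let $H\geq1$ be a parameter; the constants below do not depend on it. Proposition~\ref{truncation} at the level $H\lambda_0$ provides tensors $\tilde L^I$ and $\tilde V^I$ such that
\[ \tn{\tilde L^I}+\tn{\tilde V^I}\leq CH,\qquad\prk(L^I-\tilde L^I)+\prk(V^I-\tilde V^I)\leq CH^{-p}t . \]
The flattening of index $I$ of $\tilde L^I\tilde V^I$ has rank at most $t$, and $\tn{\tilde L^I\tilde V^I}\leq CH^2$ by \eqref{product}. Moreover the tensor $D''=D-\sum_I\tilde L^I\tilde V^I$ satisfies
\[ \tn{D''}\leq CH^2,\qquad\max_y\rank D''(y)\leq CH^{-p}t . \]
Lemma~\ref{atom} gives
\[ \esp\norm{D''(X)}_{p/4}^{p/4}\leq CH^{-p}t\,H^{p/2}=CH^{-p/2}t . \]
Apply Proposition~\ref{truncation} to $D''$, this time with the exponent $p/4$ and the level $1/(2\gamma')$, where $\gamma'$ is the constant associated with $p/4$. We get $D''=\sum_I\tilde B^I+D'$, with
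\[ \tn{D'}\leq1/2,\qquad\sum_I\rank\tilde B^I_I\leq CH^{-p/2}t,\qquad\norm{\tilde B^I_I}\leq CH^2 . \]
In particular $\rank D'(y)\leq CH^{-p/2}t$ for all $y$. If $H$ is a large enough constant depending on $d$, then \eqref{halve} holds with $B^I=\tilde L^I\tilde V^I+\tilde B^I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume that $A\neq0$. By the lower bound of Theorem~\ref{twosided}, it is enough to find a decomposition such that $\nu(B^I_I,C\lambda)\leq Cr_A(\lambda)$ for all $\lambda\geq0$.

For $j\geq0$ let $\mu_j=2^{-j}\tn A$, and choose $A^j$ with $\prk A^j=r_A(\mu_j)$ and $\tn{A-A^j}\leq\mu_j$. Put $\mu_\infty=0$ and $A^\infty=A$. For $k\geq0$ let
\[ j_k=\sup\{j;\ r_A(\mu_j)<2^k\}. \]
This sequence is non-decreasing, it is infinite for large $k$, and $A^{j_0}=0$. We have $\rank A^{j_k}(y)<2^k$ for all $y$; when $j_k=\infty$ this follows from the lower semicontinuity of the rank.

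Let $\mathcal K$ be the finite set of those $k$ for which $j_k<j_{k+1}$. Then
\[ A=\sum_{k\in\mathcal K}D^k,\qquad D^k=A^{j_{k+1}}-A^{j_k}, \]
where $\rank D^k(y)\leq2^{k+2}$ and $\tn{D^k}\leq2\mu_{j_k}$. By Lemma~\ref{exact}, $D^k=\sum_IB^{k,I}$, where the flattening of index $I$ of $B^{k,I}$ has rank at most $C2^k$ and norm at most $C\mu_{j_k}$. Set $B^I=\sum_kB^{k,I}$, and let $\lambda\geq0$.

The integers $j_k$, $k\in\mathcal K$, are distinct. So the terms with $\mu_{j_k}\leq2\lambda$ contribute to $B^I_I$ a matrix of norm at most $C\lambda$. For the other terms $\mu_{j_k+1}>\lambda$, whence
\[ 2^k\leq r_A(\mu_{j_k+1})\leq r_A(\lambda). \]
These terms contribute a matrix of rank at most $Cr_A(\lambda)$, and \eqref{weyl} concludes the proof.
\end{proof}

\section{Proof of the estimate on the Schur complement}

For a matrix $M$ let
\[ \psi(M)=\sum_i\log^+s_i(M)=\int_1^\infty\nu(M,u)\,\frac{\D u}u=\max_{k\geq0}\log\norm{\wedge^kM}, \]
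with the convention $\wedge^0M=1$. Clearly $\nu(M,\E)\leq\psi(M)$, and \eqref{weyl} implies that
\begin{equation}\label{average}
\psi\Bigl(\frac1n\sum_{i=1}^nM_i\Bigr)\leq\sum_{i=1}^n\psi(M_i).
\end{equation}
The symbol $\oint$ denotes the average over the unit circle. The next lemma adapts the proof of Nevanlinna's first main theorem to matrices.

\begin{lemma}\label{nevanlinna}
Let $g$ be a polynomial in one variable with $g(0)\neq0$. Let $f$ be a rational matrix function such that the product of $g$ with any minor of $f$ is a polynomial. Set
\[ \Theta(f)=\oint\bigl(\log\abs g+\psi(f)\bigr)-\log\abs{g(0)} . \]
Then the Taylor coefficients $c_l$ of $f$ at $0$ satisfy $\psi(2^{-l}c_l)\leq2^l\,\Theta(f)$.
\end{lemma}
\begin{proof}
Each $g\cdot\wedge^kf$ is a matrix polynomial, so the function
\[ \log\abs g+\psi(f)=\max_k\log\norm{g\cdot\wedge^kf} \]
is subharmonic. This gives $\psi(f(0))\leq\Theta(f)$, which is the case $l=0$.

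Let $f^\sharp(z)=(f(z)-f(0))/(2z)$. A minor of $f-f(0)$ is a linear combination of minors of $f$, including the empty minor $1$. Moreover $f^\sharp$ is holomorphic at $0$. Hence the product of $g$ with a minor of $f^\sharp$ has no pole, and $f^\sharp$ satisfies the hypothesis of the lemma. On the unit circle $\psi(f^\sharp)\leq\psi(f)+\psi(f(0))$ by \eqref{average}, so $\Theta(f^\sharp)\leq2\Theta(f)$. After $l$ iterations of this operation the value at $0$ is $2^{-l}c_l$, and the result follows.
\end{proof}

We can now prove Lemma~\ref{key}. If $S=\emptyset$ there is nothing to do, since $V(x)$ and $T(x)$ have norm at most $1$. Let $S\neq\emptyset$, and let $f$ be either $V$ or $T$.

We first check that $\det M_{11}$ times any minor of $f$ is a polynomial in $y$, and that
\begin{equation}\label{minors}
\log\abs{\det M_{11}(y)}+\psi(f(y))\leq\psi(A(y))
\end{equation}
whenever $M_{11}(y)$ is invertible. Write $s=s(x)$.

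For $T$, let $T_0$ be its lower right block and let $U,U'$ be isometries with $k$ columns. By Schur's formula, $\det M_{11}\cdot\det(U^*T_0U')$ is the determinant of
\[ (\id_s\oplus U)^*A(y)(\id_s\oplus U'). \]
It is therefore a polynomial in $y$, of modulus at most $\norm{\wedge^{s+k}A(y)}$. Taking the supremum over $U,U'$ and $k$ gives \eqref{minors}.

For $V$, every minor is zero or, up to sign, a minor of size $s$. Since $M_{11}V=(M_{11}\ M_{12})$, multiplying it by $\det M_{11}$ gives a polynomial. The $s$ singular values of $V$ are at least $1$, so
\[ \abs{\det M_{11}}\,\E^{\psi(V)}=\norm{\wedge^s(M_{11}\ M_{12})}\leq\E^{\psi(A(y))}. \]

Let $0<\rho\leq1$, let $h$ be a standard Gaussian point independent of $x$, and let $c_l(h)$ be the Taylor coefficients of $z\mapsto f(x+z\rho h)$. We apply Lemma~\ref{nevanlinna} with $g(z)=\det M_{11}(x+z\rho h)$. The choice of the block $M_{11}$ ensures that $\log\abs{g(0)}=\psi(A(x))$. So by \eqref{minors},
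\[ \psi\bigl(2^{-l}c_l(h)\bigr)\leq2^l\Delta,\qquad\Delta=\oint\psi\bigl(A(x+z\rho h)\bigr)-\psi(A(x)). \]
For $\abs z=1$ the matrix $A(x+z\rho h)$ has the law of $(1+\rho^2)^{d/2}A(X)$. Consequently, with $t=N_A(2^{-d/2})$,
\[ \esp\Delta=\int_{(1+\rho^2)^{-d/2}}^1N_A(u)\,\frac{\D u}u\leq\frac d2\,\rho^2t . \]
Notice that the size of the large singular values has disappeared from this bound.

Take $l=\abs S$. The function $c_l$ is a homogeneous polynomial of degree $l$ in $h$. Its part which is odd in every $h_j$, $j\in S$, is multilinear in these variables, and it equals $\rho^l\partial_Sf(h_S)$. In other words,
\[ \rho^l\,\partial_Sf(h_S)=2^{-l}\sum_{\varepsilon\in\{\pm1\}^S}\Bigl(\prod_{j\in S}\varepsilon_j\Bigr)c_l(\varepsilon h), \]
where $\varepsilon h$ is obtained by multiplying $h_j$ by $\varepsilon_j$ for $j\in S$. Each $(x,\varepsilon h)$ has the law of $(x,h)$. By \eqref{average},
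\[ \esp\psi\bigl((\rho/2)^l\,\partial_Sf(h_S)\bigr)\leq4^l\esp\Delta\leq C\rho^2t . \]
Given $u\geq1$, choose $\rho=u^{-1/d}$, so that $\E(2/\rho)^l\leq\lambda_0u$. Since $\nu(\cdot,\E)\leq\psi$, we obtain
\[ \esp N_{\partial_Sf}(\lambda_0u)\leq Ct\,u^{-2/d}, \]
where the expectation is over $x$. Recalling that $p=1/d$, we conclude that
\[ \esp\Psi(\partial_Sf)\leq Ct\int_1^\infty u^{-1-1/d}\,\D u\leq Ct , \]
which proves Lemma~\ref{key}.

\end{document}
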